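# Two Looks Are Enough: Sketching Arbitrary, Corrupted Matrices by Staircase Bilateral Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A sketch of an $m\times n$ matrix computed in time about $m+n$ must ignore nearly all of its entries. How many looks (rounds of access) does such a sketch need if nothing is assumed about the matrix and some entries are arbitrarily corrupted? We show that the answer is two.

Let $A$ be any rank-$k$ matrix plus any noise plus $t$ gross errors. Our first look reads at most $mn/t$ entries. The second reads $\tilde O(k/\varepsilon)$ rows and columns and one small block. Outside $t\cdot\mathrm{poly}(k/\varepsilon,\log mn)$ entries, the squared error is within a factor $1+\varepsilon$ of the noise at rank $O(k\log mn)$, and within $O(\log mn)$ at rank $k$. Without gross errors, the factor $1+\varepsilon$ is attained at rank $k$.

For an $n\times n$ matrix, fixed $k,\varepsilon$ and a nearly linear budget, one look must give up $\tilde\Omega(n^2)$ entries, two looks give up $\tilde O(n)$, and further looks gain only logarithmic factors. A noiseless version approximates matrix rigidity ($\ell_0$ low-rank approximation) within $O(k^2\log^3 mn)$ in polynomial time, over every field and with no increase in rank.

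## 1 Introduction

Matrix sketching replaces a large matrix by a product of thin factors. Standard randomized algorithms do this accurately, but they read the whole input. Zhang et al. [1] asked whether the cost can be linear in $m+n$. Their cascaded bilateral sampling (CABS) uses a cheap pilot sample to decide which rows and columns a follow-up sample should read. They also asked how much a second step can gain, and how the two samples should be chosen. Their analysis compares two upper bounds with data-dependent constants, and does not compare the sketch with the best approximation.

No algorithm of linear cost can find a single huge entry in an unknown position, so a guarantee for all matrices must excuse some entries. The questions of [1] then become quantitative. *How many entries must be excused after one look, after two, and after many? Can the sketch survive gross errors, even when they are placed in the most informative rows and columns?*

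We answer these questions up to factors polynomial in $k$, $1/\varepsilon$ and $\log mn$. The two-step design of CABS is sufficient, once the pilot is changed to a staircase of random rectangles with all dyadic aspect ratios. The pilot is small enough to miss the gross errors. The follow-up rows and columns may contain such errors, and we show that the damage stays confined.

## 2 Related Work

### 2.1 Quadratic-Cost Algorithms

Random projection [2] and leverage score sampling [3, 4] give near-optimal approximations after reading the entire matrix. With gross errors, even the noiseless problem is NP-hard. Bringmann, Kolev and Woodruff [6] approximate the number of errors within $O(k^2\log(n/k))$ in polynomial time, but return rank $O(k\log(n/k))$. The approximation schemes [7, 8] preserve the rank and take time at least exponential in $k$.

### 2.2 Linear-Cost Algorithms

The hidden-entry obstruction is discussed in [9]. Most positive results avoid it through incoherence or related conditions on the factors [10–13], or through positive semidefiniteness [14, 15]; see also the survey [16]. Two lines of work are closest to ours.

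1. *Partial completion.* Kelner et al. [17] complete a noisy low-rank matrix on 99% of its rows and columns, from one look at random entries and without incoherence. The idea of excusing part of the matrix comes from there. Their excused set is a constant fraction of all entries, and gross errors count towards their noise.
2. *Rank testing.* Balcan et al. [19], building on Li, Wang and Woodruff [18], use a staircase sample to test whether a matrix has rank at most $k$. We borrow this pattern. Their tester implicitly estimates the Hamming distance to rank $k$ within $\tilde O(k^2)$, but it returns no approximation of the matrix and does not treat dense noise.

We also use the base and target samples of [1], the reweighting idea of [4, 5], minimal rank completion [20], and the sweep of the tensor-train SVD [21]. Our rule for assigning levels resembles Lepski's method [23].

## 3 Theoretic Analysis of Two-Look Sketching

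A *look* is a batch of entries whose positions depend only on random choices and earlier looks. Time counts arithmetic operations, with SVDs charged at their usual cost. We write $\ell=\lceil\log_2(2mn)\rceil$, and $\tilde O$ hides logarithmic factors.

### 3.1 An Error Bound for Arbitrary Matrices

**Theorem 1.** *Given $k,t\ge1$, $\varepsilon\in(0,1]$ and $\zeta>0$, Algorithm 1 takes two looks at $A\in\mathbb R^{m\times n}$. The first reads at most $mn/t$ entries. The second reads $O(k\ell^6/\varepsilon)$ rows and columns and at most $mn/t$ further entries. The algorithm returns $B_1,B_2,B_3$ in factored form, in time $(m+n+mn/t)\,\mathrm{poly}(k/\varepsilon,\ell)$.*

*Fix any decomposition $A=M+N+O$, where $\operatorname{rank}M\le k$ and $O$ has at most $t$ nonzero entries. With probability at least $0.9$ there is a set $\mathcal E$ of at most $\Lambda t$ positions, $\Lambda=\mathrm{poly}(k/\varepsilon,\ell)$, such that*
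$$\mathrm{err}(B):=\sum_{(i,j)\notin\mathcal E}(A_{ij}-B_{ij})^2$$
*satisfies the following.*

- **(a)** $\operatorname{rank}B_1\le k\ell$ *and* $\mathrm{err}(B_1)\le(1+\varepsilon)\|N\|_F^2$.
- **(b)** $\operatorname{rank}B_2\le k$ *and* $\mathrm{err}(B_2)\le2\ell\|N\|_F^2+\zeta$.
- **(c)** $\operatorname{rank}B_3\le k$, *and if $O=0$ then* $\mathrm{err}(B_3)\le(1+\varepsilon)\|N\|_F^2$.

There is no condition on coherence, spectral gaps, the noise, or the positions and sizes of the gross errors. The algorithm does not know the noise level, and it does not identify $\mathcal E$. The tolerance $\zeta$ does not affect the cost. It appears because a best rank-$k$ fit to part of a matrix need not exist. Our proof gives $\Lambda=\tilde O(k^{10}\varepsilon^{-16})$, which we have not optimized.

### 3.2 The Noiseless Case: Matrix Rigidity

When $N=0$, a simpler construction gives much better parameters.

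**Theorem 2.** *Over any field, let $A=M+O$, where $\operatorname{rank}M\le k$ and $O$ has at most $t$ nonzero entries, $t\ge1$. There is an algorithm that, given $k$ and $t$, first reads at most $mn/t$ entries and then at most $k$ rows and $k$ columns. In time $(m+n+mn/t)\,\mathrm{poly}(k,\ell)$ it returns a matrix of rank at most $k$. With probability at least $0.9$, this matrix equals $M$ outside $O(k^2\ell^3t)$ entries.*

For an arbitrary $A$ of rank greater than $k$, run this algorithm with $t=1,2,4,\dots$ and keep the output closest to $A$ in Hamming distance. The result is a **polynomial-time $O(k^2\log^3mn)$-approximation for $\ell_0$ low-rank approximation with output rank at most $k$**, where $k$ is part of the input. This removes the rank increase of [6], at the price of logarithmic factors in the ratio.

## 4 Staircase Bilateral Sampling Framework

Suppose rows of some kind have frequency $2^{-h}$ and columns of some kind have frequency $2^{-h'}$. If $h+h'\le H$, one rectangle in a staircase of area about $2^H$ contains both kinds. The difficulty is that the true rarity of a row cannot be observed. We replace it by an observable *level*, which measures how many random rows are needed to encode it.

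**Parameters.** For sufficiently large absolute constants $c_1,\dots,c_4$, set
$$\gamma=\frac1{\lceil1000/\varepsilon\rceil},\quad\rho=\frac1{1000\ell},\quad r=\lceil c_1k\ell^4/\varepsilon\rceil,\quad s=\lceil c_2r\log(r/\rho)\rceil,\quad D=\ell s,$$
$$\kappa=\lceil c_3D^2\ell\rceil,\quad\tau=\lceil c_4D\ell/\varepsilon\rceil,\quad\omega=\tau\ell/\gamma,\quad\Delta=\lceil\log_2(2000\ell\omega)\rceil,$$
$$\Gamma=1000\ell(\kappa+\omega)^2,\quad H=\Big\lfloor\log_2\frac{mn}{\Gamma t}\Big\rfloor,\quad L=H-2\Delta,\quad\Lambda=25\ell\kappa^24^\Delta\Gamma+1.$$
If $L<0$ then $\Lambda t\ge mn$, and we return zero. Otherwise $H+2\le\ell$ and $D=O(k\ell^6/\varepsilon)$.

**Reference rows.** For $l=0,\dots,L$, let $R_l$ consist of copies of $2^l$ independent uniform rows. Append them to the matrix, so that its row set is $X=[m]\sqcup R_0\sqcup\dots\sqcup R_L$. The probability measure $\mu$ spreads mass $1-\gamma$ uniformly over $[m]$ and mass $\gamma/(L+1)$ uniformly over each $R_l$. Construct the column space $(Y,\mu')$ independently in the same way. Every definition and statement for rows below has a mirror image for columns.

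**Selection.** We use the following result of Cohen, Musco and Musco [4, Theorem 5 and Section 5]. From any matrix $W$ one can sample $O(r\log(r/\rho))\le s$ rescaled columns $C$ such that, with probability at least $1-\rho$,
$$WW^\top\preceq\tfrac32CC^\top+\tfrac1r\|W-[W]_r\|_F^2\,I.\tag{1}$$
Here $[W]_r$ is a best rank-$r$ approximation. The time is linear in the size of $W$, up to logarithms and a factor $\mathrm{poly}(r)$. By (1), projecting $W$ onto the selected columns leaves a residual of squared spectral norm at most $\|W-[W]_r\|_F^2/r$.

**Algorithm 1: Staircase Bilateral Sampling**

1. *Pilot sampling (first look).* Make the following draws independently, rows from $\mu$ and columns from $\mu'$.
   - For $h=0,\dots,H$, draw and read a rectangle $W_h$ with $\kappa2^h$ rows and $\kappa2^{H-h}$ columns.
   - For $l=0,\dots,L$, draw $\omega2^l$ *candidate* rows and as many candidate columns.
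   - Read the reference and candidate rows of index $l$ in the columns of all $W_h$ with $h\ge l-1$. Read the reference and candidate columns of index $l$ in the rows of all $W_{H-h}$ with $h\ge l-1$.
2. *Base selection.* Using (1), select columns $J_h$ from $W_h$ and rows $I_h$ from $W_{H-h}$.
3. *Target selection.* Choose target rows and columns among the candidates, as in Section 4.1.
4. *Follow-up sampling (second look).* Read all base rows and columns, and the intersection of the target rows with the target columns.
5. *Sketching.* Form $B_0$ and reduce its rank, as in Section 4.1.

The first look has at most $\ell2^H(\kappa^2+8\kappa(1+\omega))\le mn/t$ entries. There are at most $D$ base rows and $D$ base columns.

### 4.1 The `sketching` routine

**Levels.** Let $\phi_l(x)$ be the vector of entries $A(x,j)$ with $j\in\bigcup_{h\ge l}J_h$. A row $x\in[m]$ *passes test $l$* if
$$\phi_l(x)\phi_l(x)^\top\preceq\sum_{z\in R_l}\phi_l(z)\phi_l(z)^\top.$$
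Equivalently, $\phi_l(x)$ is a combination of the reference vectors with a coefficient vector of norm at most one. The level $\mathrm{lev}(x)$ is the least $l\in\{0,\dots,L+1\}$ such that $x$ passes all tests $l,\dots,L$. Rows in $R_l$ are assigned level $l$.

For $l\le L$, let $Z_l\subseteq X$ be the set of rows of level $l$. Let $F_l\subseteq L^2(\mu)$ be the span of the coordinates of $1_{Z_l}\phi_l$. Then $\dim F_l\le D$, and the test gives
$$f(x)^2\le\sum_{z\in R_l}f(z)^2\le\theta_l\|f\|^2\qquad(f\in F_l,\ x\in X),\qquad\theta_l:=2^l\ell/\gamma.\tag{2}$$
The column counterparts are $Z'_l$ and $F'_l$.

**Targets.** Membership in $Z_l$ depends only on the tests with index at least $l-1$. Hence the first look determines $1_{Z_l}\phi_l$ on the candidates of index $l$. Form the matrix with these vectors as rows. Draw $\tau D$ of its rows independently, with probabilities $p_i$ proportional to their leverage scores, and give each drawn row weight $1/(\tau D\,\omega2^lp_i)$. If the matrix is zero, draw nothing. The whole target block has at most $(\ell\tau D)^2\le mn/t$ entries.

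**Sketch.** For a function $g$ on $X$, let $P_lg\in F_l$ be its weighted least squares fit on the targets of index $l$, with minimum-norm coefficients. Put $P=\sum_lP_l$, define $Q$ likewise for columns, and set
$$B_0=PAQ^\top.$$
This means that $P$ is applied to every column and $Q$ to every row. Thus $B_0$ is a CUR decomposition whose base columns and rows are split by level, and whose core comes from the target block. Define the staircase
$$\mathcal T=\bigcup_{l+l'\le L}Z_l\times Z'_{l'}.$$
The outputs are the restrictions to $[m]\times[n]$ of the following matrices, with approximations taken in $L^2(\mu\times\mu')$.

- $B_1$ is a best rank-$k$ approximation of $B_0$ on each strip $\mathcal T\cap(Z_l\times Y)$, and is zero off $\mathcal T$.
- $B_2$ is the rank-$k$ fit to $B_0$ on $\mathcal T$ constructed in Section 7.
- $B_3$ is a best rank-$k$ approximation of $B_0$.

In orthonormal bases of the spaces $F_l$ and $F'_l$, these are computations on a matrix of order at most $\ell D$. This gives the stated running time.

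### 4.2 Algorithmic Boosting Property of the Second Look

The following lower bounds hold even without gross errors and with no restriction on the output rank.

**Theorem 3.** *Let $k\ge1$ and $1\le T\le n^2/8$. Suppose an algorithm reads at most $q$ entries of any $A\in\mathbb R^{n\times n}$ and, with probability at least $2/3$, achieves squared error at most $(1+\varepsilon)\|A-[A]_k\|_F^2$ outside some $T$ positions.*

1. *With one look, $q=\Omega(\min\{n^2,n^3/T\})$.*
2. *With any number of looks, $q=\Omega(n^2/T)$. If only whole rows and columns are read, $\Omega(n/\sqrt T)$ of them are needed.*
3. *With any number of looks, $q=\Omega(nk/\varepsilon)$, provided $\varepsilon\le1/80$, $T\le\varepsilon n^2$, $k\mid n$ and $n\ge100k/\varepsilon^2$.*

By item 3, the number of rows and columns in our second look is optimal up to logarithms.

Algorithm 1 can also be run using only whole rows and columns, as in [1]. Apart from the base rows and columns, it reads $O(\ell)$ rectangles of area at most $mn/t$, and each is covered by $\sqrt{mn/t}$ rows or columns. For fixed $k$ and $\varepsilon$, the number of excused entries is therefore as follows.

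| Budget | One look | Two looks | Any number of looks |
|---|---|---|---|
| $q$ entries, $n\,\mathrm{polylog}\,n\le q\ll n^2$ | $\Omega(n^3/q)$ | $\tilde O(n^2/q)$ | $\Omega(n^2/q)$ |
| $p$ rows and columns, $p\ll n$ | $\Omega(n^2/p)$ | $\tilde O(n^2/p^2)$ | $\Omega(n^2/p^2)$ |

In particular, to excuse only $n$ entries, one look must read a constant fraction of the matrix, while two looks read $\tilde O(n)$ entries.

## 5 Conclusion and Future Work

A pilot and one follow-up suffice to sketch an arbitrary corrupted matrix at nearly linear cost. Two gaps remain. The factor $\Lambda$ is large, so Theorem 1 is not yet a practical prescription. Also, with gross errors we do not obtain rank $k$ and factor $1+\varepsilon$ together in time polynomial in $k$. The second gap is only computational: by (9) below, an accurate rank-$k$ fit to the small matrix $B_0$ on $\mathcal T$ would close it, up to $\zeta$, with no further queries.

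## 6 Proof of Theorem 1

Extend $M,N,O$ to $X\times Y$ by copying rows and columns. The norm $\|\cdot\|$ is the $L^2$ norm for $\mu$, $\mu'$ or their product, and a set in a subscript restricts it. The norm $\|\cdot\|_{\rm op}$ is the operator norm between these spaces, and $|\cdot|$ is the Euclidean or Frobenius norm. Put
$$A^\circ=M+N,\qquad\nu=\|N\|^2,\qquad\sigma^2=\nu/(\rho r),\qquad\eta^2=12/\tau.$$
Large constants $c_1,c_4$ make $\eta$ and $k\ell^3/(\rho r)$ arbitrarily small multiples of $\varepsilon$.

### 6.1 From a Pilot Rectangle to the Matrix

The first proposition is a form of the reweighting principle of [4, 5].

**Proposition 1.** *Let $v(x)=v_0(x)+\Sigma^{1/2}v_1(x)\in\mathbb R^p$ be defined on a finite probability space, with $\Sigma\succeq0$. Suppose all $v_0(x)$ lie in a subspace of dimension $d_0$, and $d\ge\max\{1,d_0+\mathbb E|v_1|^2\}$. Let $G$ be the average of $vv^\top$ over $q$ independent samples, and let $0<\alpha\le1$. With probability at least $1-pe^{-\alpha q/(16d)}$, some set $X'$ of measure at least $1-\alpha$ satisfies*
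$$\mathbb E[1_{X'}vv^\top]\preceq2(G+\Sigma),\qquad v(x)v(x)^\top\preceq\tfrac{2d}\alpha(G+\Sigma)\quad(x\in X').$$

*Proof.* First let $\Sigma\succ0$, and put $\theta=d/\alpha$. For $\Psi\succeq\Sigma$ define $w_\Psi=\min\{1,\theta/(v^\top\Psi^{-1}v)\}$. The map $\Psi\mapsto\Sigma+\mathbb E[w_\Psi vv^\top]$ is continuous, bounded and monotone in the semidefinite order. Its iterates starting from $\Sigma$ therefore increase to a fixed point $\Psi$. Let $w=w_\Psi$ and $X'=\{w=1\}$.

Let $\lambda_i$ be the eigenvalues of $\Sigma^{-1/2}\mathbb E[wvv^\top]\Sigma^{-1/2}$. All but the largest $d_0$ of them sum to at most $\mathbb E|v_1|^2$. Hence
$$\theta\Pr[w<1]\le\mathbb E[w\,v^\top\Psi^{-1}v]=\sum_i\frac{\lambda_i}{1+\lambda_i}\le d,$$
so $X'$ has the required measure.

The matrices $\Psi^{-1/2}(wvv^\top+\Sigma)\Psi^{-1/2}$ are positive semidefinite, have mean $I$, and have norm at most $2\theta$. By the matrix Chernoff bound [22], their sample average dominates $I/2$ except with probability $pe^{-q/(16\theta)}$. In that case $\Psi\preceq2(G+\Sigma)$. Both claims follow, since $\mathbb E[1_{X'}vv^\top]\preceq\Psi$ and $vv^\top\preceq\theta\Psi$ on $X'$.

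For singular $\Sigma$, the hypothesis also holds for $\Sigma+zI$ with $z>0$. The events in the conclusion decrease as $z\downarrow0$. Since there are finitely many sets $X'$, their intersection is the event for $z=0$. ∎

**Proposition 2.** *Fix the references and $h$, and suppose $J_h$ is selected using the entries of $A^\circ$. With probability at least $1-5\rho$ there are sets $X',Y'$, whose complements have measures at most $2^{-h}$ and $2^{h-H}$, and a matrix $K_h$ whose columns are combinations of the columns $J_h$ of $A^\circ$, such that*
$$\|A^\circ-K_h\|_{{\rm op},X'\times Y'}\le\sqrt{10}\,\sigma.$$

*Proof.* Let $y_1,\dots,y_b$ be the columns of $W_h$, and put $v(x)=b^{-1/2}(A^\circ(x,y_j))_{j\le b}$. Let $G$ be the average of $vv^\top$ over the rows of $W_h$.

Except with probability $2\rho$, the mean square of $N$ is at most $\nu/\rho$ both on $X\times\{y_1,\dots,y_b\}$ and on $W_h$. Except with further probability $\rho$, (1) holds. Then every unit $z\in\mathbb R^b$ has a companion $z'$ supported on $J_h$ with
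$$(z-z')^\top G(z-z')\le\sigma^2.$$

Condition on columns $y_j$ satisfying the first mean square bound. For a fixed set $J$ of at most $s$ coordinates, let $\Sigma$ be $\sigma^2$ times the projection onto the other coordinates. Proposition 1 applies with $d=k+s+r$: put the contribution of $M$ and all coordinates in $J$ into $v_0$. Take $\alpha=2^{-h}$ and a union bound over $J$. The failure probability is at most $(b+1)^{s+1}e^{-\kappa/(48s)}\le\rho$. Choosing $J=J_h$ gives a set $X'$ with
$$\|v^\top(z-z')\|_{X'}^2\le4\sigma^2$$
for all unit $z$. Consequently, every unit function $f$ supported on $X'$ and orthogonal to the columns $J_h$ satisfies
$$\frac1b\sum_j\langle f,A^\circ(\cdot,y_j)\rangle^2\le4\sigma^2.$$

Next apply Proposition 1 to the vectors $A^\circ(\cdot,y)\in L^2(\mu)$, with $\Sigma=\sigma^2I$, $d=k+r$ and $\alpha=2^{h-H}$. It fails with probability at most $2mn\,e^{-\kappa/(32r)}\le\rho$. Otherwise it gives a set $Y'$ with
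$$\mathbb E_y\big[1_{Y'}\langle f,A^\circ(\cdot,y)\rangle^2\big]\le10\sigma^2$$
for all such $f$. Let $K_h$ be the least squares fit of each column of $A^\circ$ by the columns $J_h$ on $X'$. ∎

### 6.2 The Exceptional Set

Call a position *corrupted* if $O$ is nonzero there. Averaged over the references, a draw from $\mu\times\mu'$ is a uniform position of the original matrix. We use the following events.

- **(G1)** $\nu\le((1-\gamma)^2+200\gamma)\|N\|_F^2/(mn)$. The part of $\nu$ involving references has mean at most $2\gamma\|N\|_F^2/(mn)$, so this fails with probability at most $0.01$.
- **(G2)** No $W_h$ is corrupted. No intersection of a candidate row of index $l$ with a candidate column of index $l'\le L-l$ is corrupted. These are at most $\ell\kappa^22^H+2\ell\omega^22^L$ positions, so this fails with probability at most $0.002$.
- **(G3)** For each $h$, the rows that are corrupted in some column of $W_h$ have measure at most $2^{-h}$, and the mirror statement holds. The expected measure is at most $\kappa2^{H-h}t/(mn)\le2^{-h}\kappa/\Gamma$, so this fails with probability at most $0.002$.
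- **(G4)** Proposition 2 and its mirror hold for all $h$. This fails with probability at most $0.01$. Under (G2), selection from $A$ and from $A^\circ$ with the same random choices gives the same indices.
- **(G5)** For each $l$, at most a fraction $\kappa2^{-l}$ of $[m]$ fails test $l$, and the mirror statement holds. When $\kappa2^{-l}<1$, apply Proposition 1 to the sample $R_l$ with $\Sigma=0$, $d=D$ and $\alpha=\kappa2^{-l}$, and note that $2D/\kappa\le1$. A union bound over all sets of at most $D$ columns covers the set actually selected. The total failure probability is at most $2\ell D(mn+1)^De^{-\kappa/(16D)}\le0.01$.

For each rectangle $W_g$, (G3) and (G4) give three row sets, each with complement of measure at most $2^{-g}$. Let $X_h$ be their intersection over all $g\ge h$. Define $Y_h$ likewise from the rectangles $W_{H-g}$ with $g\ge h$. These sets increase with $h$, and
$$\mu(X\setminus X_h),\ \mu'(Y\setminus Y_h)\le6\cdot2^{-h}.\tag{3}$$
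On $X_h$, the columns $J_h$ of $A$ and $A^\circ$ agree. So we may build $K_h$ from the columns of the *observed* matrix $A$, and still have
$$\|A^\circ-K_h\|_{{\rm op},X_h\times Y_{H-h}}\le\sqrt{10}\,\sigma.\tag{4}$$
The same holds for a matrix built from the observed rows $I_{H-h}$.

All these objects, and the spaces $F_l,F'_l$, are determined by the references, the rectangles and the base selection. Condition on those choices. The candidates are still independent draws from $\mu$ and $\mu'$. By (3), the following event fails with probability at most $12\ell\omega2^{-\Delta}\le0.006$.

- **(G6)** Every candidate of index $l$ lies in $X_{l+\Delta}$, or in $Y_{l+\Delta}$ for columns.

Define the *depth* of a row by
$$\mathrm{dep}(x)=\max\{\mathrm{lev}(x)+\Delta,\ \min\{h:x\in X_h\}\},$$
where an empty minimum is $H+1$. Let
$$\mathcal S=\{(x,y):\mathrm{dep}(x)+\mathrm{dep}(y)\le H\}\subseteq\mathcal T.$$
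By (G5) and (3), the fraction of $[m]$ with depth at least $h$ is at most $4\kappa2^{\Delta-h}+13\cdot2^{-h}\le5\kappa2^{\Delta-h}$. Summing over the depth of the row, the number of original positions outside $\mathcal S$ is at most
$$(H+2)\,25\kappa^24^\Delta2^{-H-1}mn\le(\Lambda-1)t.$$
Let $\mathcal E$ consist of these positions and the corrupted ones.

### 6.3 An Ideal Sketch

Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $\bigoplus_lF_l$ and $\bigoplus_lF'_l$. Call $Z_l^\circ=Z_l\cap X_{l+\Delta}$ the *core* of level $l$. By (2) and (3),
$$\|f\|_{Z_l\setminus Z_l^\circ}^2\le\|f\|^2/\tau\qquad(f\in F_l).$$
Let $P_l^\circ g\in F_l$ be the least squares fit to $g$ on the core, and put $P^\circ=\sum_lP_l^\circ$. The map $P_l^\circ$ reads only the core, fixes $F_l$, and has norm at most $\sqrt2$.

If $g\perp F_l$ and $f=P_l^\circ g$, then
$$(1-1/\tau)\|f\|^2\le\langle f,g\rangle_{Z_l^\circ}=-\langle f,g\rangle_{Z_l\setminus Z_l^\circ}\le\tau^{-1/2}\|f\|\|g\|_{Z_l}.$$
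The levels are disjoint, so $\|P^\circ-\Pi\|_{\rm op}\le\eta$. With the mirror operator $Q^\circ$, every matrix $U$ therefore satisfies
$$\|P^\circ UQ^{\circ\top}-\Pi U\Pi'\|\le3\eta\|U\|.\tag{5}$$

**Proposition 3.** *Let $K=P^\circ A^\circ Q^{\circ\top}$ and $E=1_{\mathcal S}(A^\circ-K)$. Then*
$$\|E\|^2\le\big(\|N-\Pi N\Pi'\|+3\eta\sqrt\nu\big)^2+722k\ell^3\sigma^2,\qquad\|\Pi E\Pi'\|\le3\eta\|E\|.$$

*Proof.* Consider a rectangle $(Z_l\cap X_h)\times(Z'_{l'}\cap Y_{H-h})$ with $l+\Delta\le h\le H-l'-\Delta$. Its two sides contain the respective cores. Since $h\ge l$, the columns of $1_{Z_l}K_h$ belong to $F_l$. On this rectangle, therefore,
$$(I-P^\circ)A^\circ=(I-P^\circ)(A^\circ-K_h).$$
By (4), its operator norm there is at most $(1+\sqrt2)\sqrt{10}\,\sigma$. The same bound holds for $A^\circ(I-Q^\circ)^\top$. The identity
$$A^\circ-K=(I-P^\circ)A^\circ+P^\circ A^\circ(I-Q^\circ)^\top$$
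now bounds the operator norm of $A^\circ-K$ on the rectangle by $(1+\sqrt2)^2\sqrt{10}\,\sigma\le19\sigma$.

Partition $\mathcal S$ according to $\mathrm{lev}(x)$, $\mathrm{dep}(x)$ and $\mathrm{lev}(y)$. This gives at most $\ell^3$ rectangles $\mathcal R$, each contained in a rectangle of the kind just considered. Moreover,
$$A^\circ-K=(N-P^\circ NQ^{\circ\top})+(M-P^\circ MQ^{\circ\top}),$$
and the last term has rank at most $2k$. Bound the top $2k$ singular values by $19\sigma$, and the rest by the Eckart–Young theorem:
$$\|A^\circ-K\|_{\mathcal R}^2\le\|N-P^\circ NQ^{\circ\top}\|_{\mathcal R}^2+2k(19\sigma)^2.$$
Summing over $\mathcal R$ and using (5) proves the first claim.

If $l+l'\le L$, the product of the two cores lies in $\mathcal S$. Since the fits fix $F_l$ and $F'_{l'}$,
$$P_l^\circ EQ_{l'}^{\circ\top}=P_l^\circ(A^\circ-K)Q_{l'}^{\circ\top}=0.$$
On all other blocks $E$ vanishes. Thus $P^\circ EQ^{\circ\top}=0$, and (5) gives the second claim. ∎

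### 6.4 The Sampled Sketch

We now show that the targets imitate $\Pi$. Fix $l$, and let $f$ be the vector whose coordinates form an orthonormal basis of $F_l$. By (2), $|f(x)|^2\le\theta_l$. Write $\hat{\mathbb E}$ for the average over the $n_l=\omega2^l=\tau\theta_l$ candidates, and $\tilde{\mathbb E}$ for the weighted sum over the targets. Put $\hat G=\hat{\mathbb E}[ff^\top]$ and $\tilde G=\tilde{\mathbb E}[ff^\top]$.

For a fixed vector-valued $g$, the estimator $\hat{\mathbb E}[fg^\top]$ of $\mathbb E_\mu[fg^\top]$ is unbiased, with variance at most $\|g\|^2/\tau$. Given the candidates, $\tilde{\mathbb E}[fg^\top]$ is unbiased for $\hat{\mathbb E}[fg^\top]$. If $\hat G\preceq2I$, the leverage probabilities satisfy $p_i\ge|f(x_i)|^2/(2n_lD)$, so the conditional variance is at most $(2/\tau)\hat{\mathbb E}|g|^2$. Together,
$$\mathbb E\Big[1_{\hat G\preceq2I}\,\big|\tilde{\mathbb E}[fg^\top]-\mathbb E_\mu[fg^\top]\big|^2\Big]\le\frac3\tau\|g\|^2.\tag{6}$$

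Taking $g=f$ and using Chebyshev's inequality shows that $\hat G\preceq2I$ and $\tilde G\succeq I/2$ except with probability $13D/\tau$. Let $\mathcal G$ be this event for all row levels, and $\mathcal G'$ its mirror. Together they fail with probability at most $0.01$.

On $\mathcal G$, the map $P_l$ fixes $F_l$. For scalar $g$, the normal equations give
$$(P-\Pi)g=f^\top\tilde G^{-1}\tilde{\mathbb E}[f\,(g-\Pi g)]\qquad\text{on }Z_l.$$
Since $\mathbb E_\mu[f(g-\Pi g)]=0$, applying (6) to $1_{Z_l}(g-\Pi g)$ and summing over $l$ yields
$$\mathbb E\big[1_{\mathcal G}\|(P-\Pi)g\|^2\big]\le\eta^2\|g\|^2.$$
Under our conditioning, $(P,\mathcal G)$ and $(Q,\mathcal G')$ are independent. Expand $P=\Pi+(P-\Pi)$ and $Q=\Pi'+(Q-\Pi')$. For every fixed matrix $U$ we obtain
$$\mathbb E\big[1_{\mathcal G\cap\mathcal G'}\|PUQ^\top-\Pi U\Pi'\|^2\big]\le(2\eta+\eta^2)^2\|U\|^2.$$
Both $N$ and $E$ are fixed under the conditioning. Except with further probability $0.02$,
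$$\|PUQ^\top-\Pi U\Pi'\|\le30\eta\|U\|\qquad\text{for }U\in\{N,E\}.\tag{7}$$
All failure probabilities sum to less than $0.1$.

### 6.5 Combining the Bounds

Put $e=\|PNQ^\top\|$. We have $\|N-\Pi N\Pi'\|^2+\|\Pi N\Pi'\|^2=\nu$. Proposition 3 and (7) therefore give
$$\|E\|^2+e^2\le(1+O(\eta))\nu+722k\ell^3\sigma^2\le(1+\varepsilon/10)\nu.\tag{8}$$

By (G6), all targets lie in the cores. By (G2), the target entries used on $\mathcal T$ are uncorrupted. Hence, on $\mathcal T$,
$$B_0=PA^\circ Q^\top=K+PEQ^\top.$$
Let $B$ be any matrix with $B=\Pi B\Pi'$, as $B_1,B_2,B_3$ are, and put $V=1_{\mathcal T}(B_0-B)$. Then $V=\Pi V\Pi'$, because $\mathcal T$ is a union of level blocks. On $\mathcal S$,
$$A^\circ-B=E+V-PEQ^\top.$$
Proposition 3 and (7) give $|\langle E,V\rangle|\le3\eta\|E\|\|V\|$ and $\|PEQ^\top\|\le33\eta\|E\|$. It follows that
$$\|A^\circ-B\|_{\mathcal S}^2\le(1+\varepsilon/10)\big(\|E\|^2+\|B_0-B\|_{\mathcal T}^2\big).\tag{9}$$

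The matrix $PMQ^\top$ has rank at most $k$ and is within $e$ of $B_0$ on $\mathcal T$. This bounds the last term of (9) in each case.

- **(a)** Optimality on each strip gives $\|B_0-B_1\|_{\mathcal T}^2\le e^2$.
- **(b)** Proposition 4 below gives $\|B_0-B_2\|_{\mathcal T}^2\le\ell e^2+\zeta'$, where we choose $\zeta'=\zeta/(2mn)$.
- **(c)** If $O=0$, then $B_0-PMQ^\top=PNQ^\top$ everywhere, so $\|B_0-B_3\|^2\le e^2$.

Substitute these bounds into (9) and use (8). Each original position has mass $(1-\gamma)^2/(mn)$, and (G1) gives $mn\,\nu/(1-\gamma)^2\le(1+\varepsilon/4)\|N\|_F^2$. Finally, $A=A^\circ$ outside $\mathcal E$, and $(1+\varepsilon/10)^2(1+\varepsilon/4)\le1+\varepsilon$. This proves Theorem 1. ∎

## 7 Rank Reduction Step of the `sketching` Routine

**Proposition 4.** *If some matrix of rank at most $k$ is within $e$ of $B_0$ on $\mathcal T$, then for any $\zeta'>0$ one can compute $B_2=\Pi B_2\Pi'$ of rank at most $k$ with $\|B_0-B_2\|_{\mathcal T}^2\le(L+1)e^2+\zeta'$.*

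*Proof.* Work in orthonormal bases of the spaces $F_l,F'_l$. Let $C_l$ be the submatrix of $B_0$ with row levels at most $l$ and column levels at most $L-l$.

Start with the $0\times k$ matrix $U_{-1}$. For $l=0,\dots,L$, let $\bar U_l=U_{l-1}\oplus I$, where $I$ acts on level $l$. Collect the left singular vectors of $\bar U_l^\top C_l$ for its (at most) $k$ largest nonzero singular values, and pad with zero columns to width $k$. Write the result as $\binom{T_l}{S_l}$ with $T_l$ of size $k\times k$, and set
$$U_l=\bar U_l\binom{T_l}{S_l}=\binom{U_{l-1}T_l}{S_l}.$$
The nonzero columns of $U_l$ are orthonormal.

A column $c$ of level $L-l$ meets $\mathcal T$ in its part $c_{\le l}$. Projecting this part onto $U_l$ has squared error
$$|c_{\le l}|^2-|U_l^\top c_{\le l}|^2=\sum_{i\le l}\big(|\bar U_i^\top c_{\le i}|^2-|U_i^\top c_{\le i}|^2\big).$$
Summed over the columns, the $i$th terms equal the optimal squared rank-$k$ error of $\bar U_i^\top C_i$, which is at most $e^2$. The total is at most $(L+1)e^2$.

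It remains to place all these columns in one $k$-dimensional space. Define $U_l(z)$ by the same recursion with $T_l+zI$ in place of $T_l$. By induction, $\|U_l(z)-U_l\|_{\rm op}\le(1+z)^l-1$ for $z>0$. Use this bound to choose $z$ so small that the approximants $U_l(z)U_l^\top c_{\le l}$ add at most $\zeta'$ to the total error. Avoid the at most $k(L+1)$ values that make some $T_l+zI$ singular.

The restriction of $U_L(z)$ to levels at most $l$ is $U_l(z)(T_{l+1}+zI)\cdots(T_L+zI)$, which has the same range as $U_l(z)$. So each approximant extends to a vector in the range of $U_L(z)$. These extensions are the columns of $B_2$. ∎

## 8 Proof of Theorem 2

In this section $L$ is the largest integer with $100\ell2^L\le mn/t$. If $L<0$ the claim is trivial. Draw independent uniform rows $x_1,\dots,x_{2^L}$ and columns $y_1,\dots,y_{2^L}$. Read the rectangles $\{\alpha\le2^l,\ \beta\le2^{L-l}\}$ for $l=0,\dots,L$. With probability at least $0.99$ none of these entries is corrupted, and we assume so.

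**Completing the pilot.** We compute vectors $u_\alpha,v_\beta$ of length $k$ with $u_\alpha\cdot v_\beta=A(x_\alpha,y_\beta)$ on the pilot. This is minimal rank completion [20]; we recall the argument. For any blocks,
$$\operatorname{rank}\begin{pmatrix}W&R\\C&Z\end{pmatrix}\ge\operatorname{rank}(W\ R)+\operatorname{rank}\binom WC-\operatorname{rank}W,$$
with equality when $Z=CW^-R$ for a generalized inverse $W^-$. Consider the sum of the ranks of the maximal rectangles minus the sum of the ranks of consecutive overlaps. Filling in the block that merges the first two rectangles cannot decrease this quantity, and the displayed choice preserves it. Repeating gives a completion of minimum rank, which is at most $k$.

For speed, first keep only a basis of the observed rows within each dyadic group, and then do the same for columns. Complete the remaining staircase, which has order at most $k(L+1)$, and restore the other columns and rows by linearity. If a rank above $k$ is ever found, return zero.

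**The second look.** Let $I$ be the set of $\alpha$ for which $u_\alpha$ is not spanned by its predecessors, and define $J$ likewise. Both sets have size at most $k$. Read these rows and columns.

For each row $x$, find the least $l$ for which some $\hat u_x\in\operatorname{span}\{u_\alpha:\alpha\le2^l\}$ satisfies
$$\hat u_x\cdot v_\beta=A(x,y_\beta)\qquad\text{for all }\beta\in J,\ \beta\le2^{L-l}.$$
Take $\hat u_x=0$ if there is no such $l$. Define $\hat v_y$ symmetrically, and output the matrix with entries $\hat u_x\cdot\hat v_y$.

**Correctness.** Let $a(x)$ be the least $l\le L$ such that

- $M(x,\cdot)$ is spanned by the rows $M(x_\alpha,\cdot)$ with $\alpha\le2^l$, and
- $O(x,y_\beta)=0$ for all $\beta\le2^{L-l}$.

Set $a(x)=L+1$ if there is none, and define $b(y)$ symmetrically.

Suppose $a(x)=l\le L$. The combination that produces $M(x,\cdot)$, applied to the $u_\alpha$, gives a vector $u^*$ with $u^*\cdot v_\beta=M(x,y_\beta)=A(x,y_\beta)$ for all $\beta\le2^{L-l}$. So the search stops at $l$ or earlier. The difference $\hat u_x-u^*$ annihilates the $v_\beta$ with $\beta\in J$ and $\beta\le2^{L-l}$, and hence all $v_\beta$ with $\beta\le2^{L-l}$. Thus
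$$\hat u_x\in\operatorname{span}\{u_\alpha:\alpha\le2^l\},\qquad\hat u_x\cdot v_\beta=M(x,y_\beta)\quad(\beta\le2^{L-l}).\tag{10}$$

Now let $a(x)+b(y)\le L$. Write $\hat u_x=\sum_{\alpha\le2^{a(x)}}c_\alpha u_\alpha$ and $M(\cdot,y)=\sum_{\beta\le2^{b(y)}}d_\beta M(\cdot,y_\beta)$. All pairs $(\alpha,\beta)$ involved lie in the pilot. By (10) and its mirror,
$$\hat u_x\cdot\hat v_y=\sum_\alpha c_\alpha M(x_\alpha,y)=\sum_{\alpha,\beta}c_\alpha d_\beta\,u_\alpha\cdot v_\beta=\sum_\beta d_\beta M(x,y_\beta)=M(x,y).$$

**Counting.** In a list of vectors of rank at most $k$, at most $k$ lie outside the span of the others. By symmetry, a uniform row lies outside the span of $q$ independent uniform rows with probability at most $k/(q+1)$.

Let $f_l$ be the fraction of rows with $a(x)\ge l$, and $g_l$ the fraction of columns with $b(y)\ge l$. Then $f_0=1$, and for $1\le l\le L+1$,
$$\mathbb Ef_l\le k2^{1-l}+2^{L-l+1}\frac t{mn}\le4k2^{-l}.$$
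By Markov's inequality, both $\sum_l2^lf_l$ and $\sum_l2^lg_l$ are at most $100k\ell$ except with probability $0.08$. The number of pairs with $a(x)+b(y)>L$ is then at most
$$mn\sum_{l=0}^{L+1}f_lg_{L+1-l}\le mn\,2^{-L-1}(100k\ell)^2\le10^6k^2\ell^3t.\qquad∎$$

## 9 Proof of Theorem 3

In parts 1 and 2 the input has rank at most one, so a successful output differs from it in at most $T$ positions.

**Part 1.** Let $w=\lfloor2T/n\rfloor+1$. Set $w$ uniformly chosen rows equal to one standard Gaussian vector $v$, and set the other rows to zero. One look with $q\le n^2/(8w)$ reads at most $n/8$ entries of these rows in expectation. With probability at least $3/4$, it therefore misses at least $n/2$ coordinates of $v$. The output is then almost surely wrong in at least $wn/2>T$ positions.

**Part 2.** Let $w=\lfloor\sqrt{2T}\rfloor+1$, so that $2T<w^2\le6T$. Run the algorithm with the same random choices on the zero matrix and on a matrix with a uniformly placed $w\times w$ submatrix of ones. No output is correct for both, so the runs must differ with probability at least $1/3$. They differ only if the run on zero touches the submatrix. This has probability at most $qw^2/n^2$ for $q$ entries, and at most $pw/n$ for $p$ whole rows and columns.

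**Part 3.** Split the columns into $k$ equal groups, which divides the matrix into $nk$ cells of $n/k$ entries, each within one row. Give each cell an independent uniform sign $z$. Given the signs, let the entries be independent $\pm1$ variables with mean $bz$, where $b^2=20\varepsilon\le1/4$.

The matrix of means has rank at most $k$. By Chebyshev's inequality, $\|A-[A]_k\|_F^2\le(1-19\varepsilon)n^2$ except with probability $0.01$. Clip the output to $[-1,1]$, which increases no error. Success then implies a total squared error of at most
$$(1+\varepsilon)(1-19\varepsilon)n^2+4T\le(1-14\varepsilon)n^2.$$

Given the transcript, the cells are independent. Let $\pi_c$ be the posterior mean of the sign of cell $c$. By Bayes' rule, a query changes only one $\pi_c$, and by at most $b/(1-b)\le2b$. These means are martingales starting at zero, so $\mathbb E\sum_c\pi_c^2\le4b^2q$.

An unread entry of cell $c$ has conditional variance $1-b^2\pi_c^2$. The conditional mean of the total error is therefore at least
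$$n^2-q-b^2(n/k)\sum_c\pi_c^2.$$
If $q\le nk/(16000\varepsilon)$, this is at least $(1-2\varepsilon)n^2$ with probability at least $0.9$. The conditional variance of the total error is at most $4n^3/k$. So the error is at least $(1-3\varepsilon)n^2$, except with further probability $0.04$. The algorithm thus succeeds with probability at most $0.15$, a contradiction. ∎
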